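# Linear Networks Decide: The Master Theorem and the Neural Tangent Kernel for Any Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Master Theorem of tensor programs gives the infinite-width limit of any architecture built from matrices with independent entries. We determine when it survives if the entries are tied, pruned, or produced from Gaussian parameters by any polynomial map of bounded degree. Assume the operator norms are tight, and that the activations are centered or the neurons carry random signs. Then the Master Theorem holds for nonlinear programs *if and only if* it holds for linear ones, that is, if and only if independent copies of the layer are asymptotically free and circular. More generally, a bounded joint spectrum determines the limit of every program by an explicit rule.

We deduce an exact criterion for calculations based on gradient independence, and convergence of the neural tangent kernel (NTK). For example, a one-channel convolution on a finite group has the limits of a dense layer exactly when two random group elements commute with vanishing probability. For weight tying without centering or signs, the exact criterion is that five explicit counts vanish.

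## 1 Introduction

Yang [21] showed that the NTK of Jacot et al. [14] has a computable limit for every standard architecture. The calculation rests on two rules:

- **Gaussianity.** A weight matrix turns any vector into one with Gaussian coordinates, and preserves inner products.
- **Gradient independence (GIA).** During backpropagation, $W^\top$ behaves as if unrelated to $W$.

A matrix may be reused any number of times, but its $n^2$ entries must be independent. Many layers violate this. They tie individual weights by hashing [4] or symmetry [5, 6], or multiply structured factors [8]. Such a layer may have only $n$ parameters, so a single product $Wx$ can reveal all of $W$, and Gaussian conditioning has no randomness left to use. We ask:

> *Which ways of sharing weights preserve the infinite-width limit? What is the limit when they do not?*

**Our contributions.** We allow the entries of $W$ to be arbitrary polynomials of bounded degree in Gaussian parameters. Under the conventions of the abstract, we prove the following.

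1. A bounded joint spectrum determines the limits of nonlinear programs (Theorem 7.1). The hypothesis does not depend on the basis, although the nonlinearities do.
2. The full Master Theorem is equivalent to asymptotic freeness (Theorem 7.2). This is a converse to the derivation of freeness from the Master Theorem in [22].
3. The two rules above are equivalent to a weaker condition, the *Linear Check* (Theorem 7.3).
4. The NTK converges, and for free layers linear in their parameters its limit is the dense NTK (Corollary 7.4).
5. For tied weights, the criterion is Wigner's semicircle law. We also give the exact criterion without centering or signs (Theorem 7.6).

## 2 Background

We write $\mathrm{tr}_n=\frac1n\mathrm{tr}$. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. The $2r$ symbols $W_l,W_l^\top$ are *letters*, and their products are *words*. We use the following version of the language of [21].

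**Definition 2.1.** A *program* starts from vectors $\xi^1,\dots,\xi^d\in\mathbb R^n$ with iid $\mathcal N(0,1)$ coordinates, independent of the matrices. It applies a fixed finite list of instructions.

- **MatMul:** form $Vx$ for a letter $V$.
- **Nonlin:** form $\phi(x^1,\dots,x^k;\theta)$ coordinatewise, where $\theta$ lists earlier scalars.
- **Moment:** form the scalar $\frac1n\sum_i\psi(x^1_i,\dots,x^k_i;\theta)$.

Biases and first-layer embeddings are affine functions of the $\xi^l$.

A *limit* assigns a random variable $Z^x$ to each vector and a number $\mathring\theta$ to each scalar. In every limit, Nonlin gives $\phi(Z;\mathring\theta)$ and Moment gives $\mathbb E\psi(Z;\mathring\theta)$, so limits differ only in their MatMul rule. A program *converges* if, in probability, its scalars converge and the joint empirical law of its coordinates converges in Wasserstein-2 distance.

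A program is *regular* for a limit if:

- each $\phi$ grows at most linearly and each $\psi$ at most quadratically, uniformly for $\theta$ near $\mathring\theta$;
- each is almost surely continuous at $(Z,\mathring\theta)$.

ReLU backpropagation is thus regular when the limiting preactivations have no atom at zero.

A program is *BP-like* if its variables can be declared even or odd as follows. Negating the odd arguments of a $\phi$ or $\psi$ negates an odd result and fixes an even one. MatMul preserves parity, each $W_l$ acts only on even vectors, and each $W_l^\top$ acts only on odd ones. Backpropagation under the Simple GIA Check of [21] has this form, with the readout and the gradients odd.

For *dense* matrices, meaning iid $\mathcal N(0,1/n)$ entries, the two rules of Section 1 say that the variables $Z^{Vx}$ are centered, jointly Gaussian, independent of the inputs, and satisfy
$$\mathbb E\,Z^{Vx}Z^{V'y}=\mathbb 1\{V=V'\}\;\mathbb E\,Z^xZ^y. \tag{1}$$
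For programs that are not BP-like, $Z^{Vx}$ is such a Gaussian plus a fixed linear combination of earlier variables [22]. We call the limit for dense matrices the *dense limit*.

## 3 Related Works

The Master Theorem has been extended to independent non-Gaussian entries [11] and made quantitative [2, 18]. State evolution for message passing is known for rotationally invariant matrices [10], convolutions with many channels [7], and variance and correlation profiles [13].

The closest works are those of Dudeja, Lu and Sen [9] and Wang, Zhong and Fan [20]. They prove universality after conjugation by random signs or signed permutations, *assuming* entry bounds of order $n^{-1/2+\epsilon}$. Gorini, Jones, Kunisky and Pesenti [12] treat deterministic transforms through traffic distributions. Our use of signs comes from this line of work, and Proposition B.2 is a result of the same kind that needs no rate of delocalization. Our main new step is Proposition B.1, which *derives* delocalization from the spectrum. It is what turns sufficient conditions into equivalences.

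On the linear side, Bandeira, Boedihardjo and van Handel [3] prove freeness when the covariance of the entries has small norm. Adamczak [1] describes the spectra of group convolutions, for which that norm is one, and proves their freeness for suitable groups. Our theorem converts such spectral results into nonlinear limit theorems.

## 4 Warmup: Circulant Weights

**The Simple GIA Check is not enough.** Let $W_{ij}=g_{i-j}/\sqrt n$, with indices modulo $n$. This matrix is normal, and all but at most two of its eigenvalues are standard complex Gaussians. The linear RNN $v^\top W^k\xi/\sqrt n$ passes the Simple GIA Check. Its backward vector nevertheless satisfies
$$\tfrac1n\mathbb E|(W^\top)^kv|^2\to k!,$$
whereas (1) predicts $1$.

**The spectrum is not always enough.** Compare $\mathrm{diag}(g)$ with its conjugate by the normalized Walsh–Hadamard matrix. All words in independent copies have the same traces in the two models. Yet a coordinate of $W\xi$ is a product of two Gaussians in the first model, and is asymptotically Gaussian in the second.

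**Why a bounded spectrum should be enough.** That example has an unbounded spectrum. An entry of a word in $W$ is a polynomial in $g$, and is at most the norm of the word. A bounded polynomial is constant. So a bounded spectrum should force the entries to be close to their means, in every basis.

**The constant vector is special.** For a circulant, $W\mathbf 1$ is a random multiple of $\mathbf 1$. One direction is invisible to normalized traces, but any activation with nonzero mean excites it. We use either of two remedies.

- A program is *centered* if $\mathbb EZ^x=0$ whenever a matrix acts on $x$. Subtracting the coordinate mean before each MatMul ensures this.
- An arbitrary program is *run with signs* if each $W_l$ is replaced by $SW_lS$, for one independent diagonal matrix $S$ of uniform signs. This does not change the law of dense matrices.

## 5 Any Weight Sharing? The Issues and the Proposal

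**Q1: What can replace independence of the entries?**

**Q2: When are the two rules, including GIA, still correct?**

**Q3: What is the width of a layer with tied weights?**

**A1: A bounded spectrum,** in the following sense.

**Definition 5.1.** An *ensemble* is a sequence of tuples $W=(W_1,\dots,W_r)$ of $n\times n$ matrices whose entries are polynomials of degree at most $q$ in a standard Gaussian vector $g$. The numbers $q,r$ are fixed. The dimension of $g$ and the coefficients may depend arbitrarily on $n$.

The ensemble is *tight* if the norms $\|W_l\|$ are bounded in probability. It *has spectrum* $\tau$ if
$$\tfrac1n\,|\mathbb E\,w(W)-\tau(w)I|^2\to0\quad\text{for every word }w. \tag{2}$$
The spectrum is *bounded* if, for some $L$, we have $\tau((W_l^\top W_l)^p)\le L^{2p}$ for all $l,p$.

Condition (2) concerns only traces. If $\tilde W$ is an independent copy, expanding the square shows that it is equivalent to
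$$\mathbb E\,\mathrm{tr}_n\,w(W)\to\tau(w),\qquad \mathbb E\,\mathrm{tr}_n\,w(W)w(\tilde W)^\top\to\tau(w)^2. \tag{3}$$

**A2: Exactly when they are correct for linear forward passes.**

**Condition 1 (Linear Check).** $\tau(u^\top v)=\mathbb 1\{u=v\}$ for all words $u,v$ without transposes, including the empty word.

**A3: It depends on the constant vector.** Without centering or signs, width is the reciprocal of a collision probability (Definition 7.5). With either remedy, one channel can suffice (Corollary 7.7).

## 6 Strategy for Computing the Limit

### 6.1 The Limit Space

Fix a bounded spectrum $\tau$, and extend it linearly to the algebra $\mathcal A$ of real polynomials in the letters. It is a positive trace. Let $\mathcal K$ be the Hilbert space obtained from $\mathcal A$ with inner product $\tau(a^\top b)$, and let $\mathcal K_0=1^\perp$.

Each letter acts on $\mathcal K$ by left multiplication, with norm at most $L$. Indeed, for a unit $b\in\mathcal A$ and $p$ a power of two, Cauchy–Schwarz gives
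$$\|Vb\|_{\mathcal K}^{2p}\le\tau(b^\top(V^\top V)^pb)\le L^{2p}\,\tau((bb^\top)^2)^{1/2},$$
and we let $p\to\infty$.

Write $\mathcal G^{:m:}$ for the $m$th Wiener chaos over a Gaussian Hilbert space $\mathcal G$. Starting from $\mathcal R_0=\mathbb R^d$, define increasing sequences of spaces
$$\mathcal G_{t+1}=\mathbb R^d\oplus(\mathcal K_0\otimes\mathcal R_t),\qquad \mathcal R_{t+1}=\mathbb R^d\oplus\bigoplus_{m\ge2}\mathcal G_{t+1}^{:m:}.$$
Let $\mathcal G,\mathcal R$ be their closed unions, and let $\Omega$ be the probability space generated by $\mathcal G$. The basis vectors of $\mathbb R^d$ are the variables $Z^{\xi^l}$. By the chaos decomposition, the centered variables form the space
$$L^2_0(\Omega)=(\mathcal K_0\otimes\mathcal R)\oplus\mathcal R=\mathcal K\otimes\mathcal R .$$

> **Box 1. The MatMul rule for centered programs.**
> $$Z^{Vx}=(V\otimes I)Z^x.$$
> Concretely, write $Z^x=\sum_ja_j\otimes R_j$ by separating its linear part in the Gaussians created so far from the remainder. Then $Z^{Vx}=\sum_jVa_j\otimes R_j$.
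>
> Each $a\otimes R$ is $\tau(a)R$ plus a Gaussian. The Gaussians belonging to $a\otimes R$ and $b\otimes R'$ have covariance $(\tau(a^\top b)-\tau(a)\tau(b))\,\mathbb ERR'$.

### 6.2 Example: Two Steps of an RNN

Suppose $\tau(W)=0$ and $\tau(W^\top W)=1$. Let $x=\phi(W\xi)$, where $\mathbb E\phi(G)=0$ for $G\sim\mathcal N(0,1)$, and put $c=\mathbb EG\phi(G)$. Then $Z^x=c\,W\otimes Z^\xi+R$ with $\mathbb ER^2=\mathbb E\phi(G)^2-c^2$. Therefore
$$\tfrac1n|Wx|^2\to\mathbb E\phi(G)^2+c^2\big(\tau((W^2)^\top W^2)-1\big).$$
The first term is the prediction of (1). The correction vanishes under the Linear Check.

### 6.3 Programs Run with Signs

Put $S=\mathrm{diag}(s)$, where $s=\mathrm{sign}(\xi^0)$ for an extra input $\xi^0$. The vectors $x'=s\odot x$ form a program in the original matrices $W_l$. Its nonlinearities are $s\,\phi(sx';\theta)$, and its inputs $\xi^0,\ s\odot\xi^l$ are again independent standard Gaussians. This program is always centered (Appendix B.3). We apply Box 1 to it and set $Z^x=\mathrm{sign}(Z^{\xi^0})Z^{x'}$.

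## 7 The Spectral Master Theorem

**Theorem 7.1 (Spectral Master Theorem).** *For a tight ensemble with bounded spectrum $\tau$, every regular centered program converges to the limit of Box 1. Every regular program run with signs converges to the limit of Section 6.3. Both limits depend on the ensemble only through $\tau$.*

Let $\tau_c$ denote the spectrum of independent dense matrices, that is, of a free circular family. The number $\tau_c(w)$ counts the noncrossing pairings of $w$ that match each $W_l$ with a $W_l^\top$.

**Theorem 7.2 (Freeness is equivalent to the Master Theorem).** *Let $W_1,W_2,\dots$ be independent copies of a tight one-matrix ensemble. The following are equivalent.*

1. *Every regular centered program converges to its dense limit.*
2. *Every regular program run with signs converges to its dense limit.*
3. *$\frac1n\xi^\top w(W)\xi\to\tau_c(w)$ in probability, for every word $w$.*
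4. *$\mathbb E\,\mathrm{tr}_n\,w(W)\to\tau_c(w)$ for every word $w$.*

**Theorem 7.3 (Exact range of the two rules).** *For a tight ensemble with bounded spectrum, rule (1) gives the limit of every regular centered BP-like program if and only if the Linear Check holds. The same is true for regular BP-like programs run with signs.*

The two criteria differ. Take $W=A\otimes B$ with independent dense $m\times m$ factors. Then (2) holds with $\tau(w)=\tau_c(w)^2$. The Linear Check passes, but $\tau((W^\top W)^2)=4\ne2$. So a Kronecker layer obeys the BP-like theorem of [21] and violates the general theorem of [22].

Now let $x,\bar x$ be the final activations of a network on two data points. Its outputs are $v^\top x/\sqrt n$ and $v^\top\bar x/\sqrt n$, where $v$ is an independent standard Gaussian vector. Let $\Theta$ be the inner product of their gradients in $(g,\xi,v)$.

Differentiating each line along an independent standard Gaussian direction $(g',\xi')$ gives the *tangent program*. It has additional vectors $\dot x$ and matrices $\dot W=\sum_kg_k'\partial_kW$.

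**Corollary 7.4 (NTK).** *Suppose $(W,\dot W)$ is tight with bounded spectrum, the network is centered or run with signs, and its tangent program is regular. Then, in probability,*
$$\Theta\to\mathbb EZ^xZ^{\bar x}+\mathbb EZ^{\dot x}Z^{\dot{\bar x}}.$$
*If the layers are linear in $g$ and satisfy the conditions of Theorem 7.2, then the hypothesis on $(W,\dot W)$ holds, and the limit is the NTK of the dense network.*

### Tied Weights

**Definition 7.5.** In a *tying pattern*, each entry of $W$ is either $0$ or $g_a/\sqrt D$ for a *label* $a$. Each row and each column has $D$ nonzero entries with distinct labels. Write $\mathrm{Row}(i)$ and $\mathrm{Col}(i)$ for these label sets. Call $j$ an *input* of $i$ if $W_{ij}\ne0$, and an *output* if $W_{ji}\neq0$. For a uniform neuron $i$, define five numbers.

- The *reciprocity* is the probability that, for a uniform input $j$ of $i$, the label of $(i,j)$ lies in $\mathrm{Row}(j)$.
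- The four *overlaps* are $\mathbb E\,\#(\Lambda(j)\cap\Lambda(j'))/D$. Here $\Lambda$ is Row or Col, and $j,j'$ are two independent uniform inputs, or two independent uniform outputs, of $i$.

The *effective width* is the reciprocal of the largest of the five.

An untied sparse layer has effective width $D$. A periodic convolution with $c$ channels has effective width $c$, for any number of pixels.

**Theorem 7.6.** *Consider independent copies of a tight tying pattern $W$.*

*(a) The conditions of Theorem 7.2 hold if and only if the mean spectral distribution of $(W+W^\top)/\sqrt2$ converges to the standard semicircle law.*

*(b) Every regular program, with neither centering nor signs, converges to its dense limit if and only if the effective width tends to infinity.*

**Corollary 7.7 (One channel can be infinitely wide).** *Let $G$ be a group of order $n$, and let $W_{yz}=g_{yz^{-1}}/\sqrt n$. Condition 4 of Theorem 7.2 holds if and only if two uniform elements of $G$ commute with probability tending to zero. For the symmetric groups this is the case, and the ensemble is tight.*

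So, with centering or signs, a convolution on a symmetric group has the same program limits and NTK as a dense layer. It uses $n$ parameters instead of $n^2$.

**Remark 7.8 (Scope).** Tightness is needed only to prove convergence, not for the necessity of the criteria in Theorems 7.2 and 7.6. In Theorem 7.1 it can be dropped if singular values are capped at any $L'>L$ (Appendix B.3). Boundedness of the spectrum cannot be dropped: $W=g_1I$ is tight and satisfies (2), but has random limits. Compared with [21], we obtain convergence in probability rather than almost surely, and we require regular nonlinearities.

**Guide to the Appendix.** Appendix A collects tools. Appendix B proves Theorem 7.1. Appendix C proves Theorems 7.2 and 7.3 and Corollary 7.4. Appendix D treats tying patterns.

## 8 Conclusion

For layers generated polynomially from Gaussian parameters, a bounded spectrum forces delocalization. Once the constant vector is accounted for, linear networks therefore determine the limits of nonlinear ones. This gives exact conditions for the Master Theorem and for calculations based on gradient independence.

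## A Theoretical Tools

Constants $C$ never depend on $n$ or on the number of Gaussian variables.

### A.1 Probability Facts

We use two standard facts [15].

*Hypercontractivity.* A polynomial $P$ of degree $k$ in Gaussians satisfies $\|P\|_p\le C_{k,p}\|P\|_2$. By the Paley–Zygmund inequality, $\mathbb P(|P|\ge\frac12\|P\|_2)\ge c_k>0$. So at bounded degree, convergence to a constant in probability implies convergence in $L^2$.

*Wick calculus.* For $f\in(\mathbb R^N)^{\otimes k}$, let $I(f)=\sum f_{j_1\dots j_k}\,{:}\xi_{j_1}\cdots\xi_{j_k}{:}$. We call the indices of $f$ its *legs*. The product $I(f)I(f')$ is the sum, over all partial matchings between the legs of $f$ and $f'$, of $I$ applied to the resulting contraction. In particular, $\mathbb EI(f)I(f')=\sum_{\pi\in S_k}\langle\pi f,f'\rangle$ if the orders agree, and it is zero otherwise.

The next lemma quantifies the statement that bounded polynomials are constant.

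**Lemma A.1.** *If $P$ has degree at most $k$ and $p\ge2$, then*
$$\sqrt{\operatorname{Var}P(g)}\le k\,\|P(g)\|_p/\gamma_p,$$
*where $\gamma_p=\|\mathcal N(0,1)\|_p\to\infty$ as $p\to\infty$.*

*Proof.* Let $g'$ be an independent copy of $g$. Then $T(t)=P(g\cos t+g'\sin t)$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality in $L^p$ [23] gives $\int_0^{2\pi}|T'|^p\le k^p\int_0^{2\pi}|T|^p$. Taking expectations and using rotation invariance,
$$\|\langle\nabla P(g),g'\rangle\|_p\le k\|P\|_p.$$
The left side equals $\gamma_p\big\||\nabla P|\big\|_p$. By the Gaussian Poincaré inequality, this is at least $\gamma_p\sqrt{\operatorname{Var}P}$. ∎

### A.2 Flattenings

Splitting the legs of a tensor into two nonempty sets turns it into a matrix. Let $\|f\|_\flat$ be the largest operator norm of these *flattenings*, with $\|f\|_\flat=0$ for a vector. The next two lemmas are elementary forms of ideas from [17] and [19], respectively.

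**Lemma A.2.** *If tensors $A,B$ of order at least two are contracted along one leg, the result has $\flat$-norm at most $\|A\|_\flat\|B\|_\flat$.*

*Proof.* Split the remaining legs into nonempty left and right sets. Each of $A,B$ has a remaining leg. After exchanging their names if needed, $A$ has a left leg and $B$ has a right leg. Treat the contracted leg as a right leg of $A$ and a left leg of $B$. The flattening is then a product of flattenings of $A$ and $B$, each tensored with an identity. ∎

**Lemma A.3.** *Let $f_1,\dots,f_m$ have fixed positive orders, with $|f_j|\le C$ and $\|f_j\|_\flat\le\epsilon$. Put $Y_j=I(f_j)$. Let $G_j$ be centered jointly Gaussian variables with the same covariances, and let $H$ be the Wick polynomial with $H(G)={:}G_1\cdots G_m{:}$. Then*
$$\|I(f_1\otimes\cdots\otimes f_m)-H(Y)\|_2=O(\epsilon),$$
*and each mixed moment of $Y$ differs from that of $G$ by $O(\epsilon)$.*

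*Proof.* We claim that, in every $L^p$,
$$Y_1\,I\Big(\bigotimes_{l\ge2}f_l\Big)=I\Big(\bigotimes_{l\ge1}f_l\Big)+\sum_{j\ge2}\mathbb E[Y_1Y_j]\,I\Big(\bigotimes_{l\ne1,j}f_l\Big)+O(\epsilon). \tag{4}$$
The displayed terms come from the empty matching and from the matchings of all of $f_1$ with all of one $f_j$. Every other matching does one of three things:

- it uses a nonempty proper subset of the legs of $f_1$;
- it distributes all legs of $f_1$ among at least two factors;
- it matches all of $f_1$ with a proper subset of the legs of one $f_j$.

In the first two cases the contraction factors through a flattening of $f_1$, and in the third through a flattening of $f_j$. Its Euclidean norm is therefore $O(\epsilon)$, and hypercontractivity gives (4).

Gaussian Wick products satisfy (4) without error. Iterating proves the first assertion. It also expands any monomial in $Y$, up to $O(\epsilon)$, with the coefficients of the Wick expansion of the same monomial in $G$. Taking expectations proves the second. ∎

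## B Proof of Main Theorem

Call a sequence of matrices *negligible* if $\frac1n\sum_i\max_j|N_{ij}|\to0$, and *null* if $|N|^2=o(n)$. Null matrices are negligible. Call $W$ *flat* if $a(W)-\tau(a)I$ is negligible for every $a\in\mathcal A$.

**Proof organization.** We show that a bounded spectrum implies flatness (B.1). We then compute the limits of a dense family of polynomial vectors (B.2), and pass to regular programs (B.3).

### B.1 A Bounded Spectrum Forces Flatness

**Proposition B.1.** *An ensemble with bounded spectrum is flat in probability.*

*Proof.* Let $M=w(W)$ for a word of length $\ell$. Its entries have degree at most $k=q\ell$. Put $s_i^2=\max_j\operatorname{Var}M_{ij}$.

For every $j$ we have $M_{ij}^{2p}\le((MM^\top)_{ii})^p\le((MM^\top)^p)_{ii}$. For integers $p\ge2$, Lemma A.1 therefore gives
$$\Big(\frac1n\sum_is_i^4\Big)^{1/4}\le\Big(\frac1n\sum_is_i^{2p}\Big)^{1/2p}\le\frac{k}{\gamma_{2p}}\big(\mathbb E\,\mathrm{tr}_n(MM^\top)^p\big)^{1/2p}.$$
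The limit superior of the right side is at most $kL^\ell/\gamma_{2p}$. Since $p$ is arbitrary, $\frac1n\sum_is_i^4\to0$.

By hypercontractivity and Cauchy–Schwarz,
$$\frac1n\sum_{i,j}\mathbb E(M_{ij}-\mathbb EM_{ij})^4\le\frac Cn\sum_is_i^2\,\mathbb E(MM^\top)_{ii}\le C\Big(\frac1n\sum_is_i^4\Big)^{1/2}\big(\mathbb E\,\mathrm{tr}_n(MM^\top)^2\big)^{1/2}\to0.$$
So $M-\mathbb EM$ is negligible in probability. Finally, $\mathbb EM-\tau(w)I$ is null by (2). ∎

### B.2 Polynomial Vectors

Define two kinds of *symbols* recursively.

- An *atom* is an input $\xi^l$, or a pair $(a,R)$, where $a\in\mathcal A$ has $\tau(a)=0$ and $R$ is a remainder.
- A *remainder* is an input $\xi^l$, or a list $(\alpha_1,\dots,\alpha_m)$ of $m\ge2$ atoms.

A symbol $\sigma$ has a limit variable $Z_\sigma$ and, at each neuron $i$, a tensor $f_{\sigma,i}$ over $\mathbb R^{dn}$:

| $\sigma$ | $Z_\sigma$ | $f_{\sigma,i}$ |
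|---|---|---|
| $\xi^l$ | $Z^{\xi^l}$ | $e_{(l,i)}$ |
| $(a,R)$ | $a\otimes Z_R$ | $\sum_ja(W)_{ij}f_{R,j}$ |
| $(\alpha_1,\dots,\alpha_m)$ | ${:}Z_{\alpha_1}\cdots Z_{\alpha_m}{:}$ | $f_{\alpha_1,i}\otimes\cdots\otimes f_{\alpha_m,i}$ |

Let $X_\sigma\in\mathbb R^n$ have coordinates $I(f_{\sigma,i})$. Note that $X_{(a,R)}=a(W)X_R$.

**Proposition B.2.** *Let $W$ be deterministic, flat, and bounded in operator norm. For any finite set of symbols, the joint empirical law of the $X_\sigma$ converges to the law of the $Z_\sigma$, in Wasserstein-2 distance and in probability.*

*Proof.* **Step 1: Flattenings.** For $m\geq2$, the tensor $\sum_ju_je_j^{\otimes m}$ has $\flat$-norm $\|u\|_\infty$. Regard $i$ as an extra leg of $f_\sigma$. Then $f_\sigma$ is built from such diagonal tensors and bounded matrices by contractions along one leg. Lemma A.2 gives $\|f_\sigma\|_\flat\le C$. In particular,
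$$|f_{\sigma,i}|\le C,\qquad\|\operatorname{Cov}(X_\sigma,X_{\sigma'})\|\le C. \tag{5}$$
For a list $R$, the same argument gives
$$\Big\|\sum_ju_jf_{R,j}\Big\|_\flat\le C\|u\|_\infty. \tag{6}$$
Thus an atom $\alpha=(a,R)$ satisfies $\|f_{\alpha,i}\|_\flat\le C\max_j|a(W)_{ij}|$; this is trivial if $R$ is an input. By flatness, any finite set of atoms satisfies $\|f_{\alpha,i}\|_\flat\le\epsilon_i$, where the $\epsilon_i$ are bounded and $\frac1n\sum_i\epsilon_i\to0$.

**Step 2: Covariances.** We prove by induction on the size of the symbols that
$$\operatorname{Cov}(X_R,X_{R'})=\mathbb E[Z_RZ_{R'}]\,I+\text{null}\qquad\text{for remainders,} \tag{7}$$
$$\operatorname{Cov}(X_\alpha,X_{\alpha'})=\mathbb E[Z_\alpha Z_{\alpha'}]\,I+\text{negligible}\qquad\text{for atoms.} \tag{8}$$

For (8), write $\alpha=(a,R)$ and $\alpha'=(b,R')$, reading an input as $(1,\xi^l)$. By (7), the covariance is $\mathbb E[Z_RZ_{R'}]\,a(W)b(W)^\top$ plus a null matrix. Flatness and $\tau(ab^\top)=\tau(a^\top b)$ give (8).

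If $R$ or $R'$ is an input, then (7) holds exactly, because lists have order at least two. So let $R=(\alpha_1,\dots,\alpha_m)$ and $R'=(\alpha_1',\dots,\alpha_{m'}')$, and set
$$K=\operatorname{Cov}(X_R,X_{R'})-\mathbb E[Z_RZ_{R'}]I.$$
Apply Lemma A.3 to the atoms of $R$ at neuron $i$ together with those of $R'$ at neuron $j$. This gives
$$\operatorname{Cov}(X_{R,i},X_{R',j})=\mathbb 1\{m=m'\}\sum_{\pi\in S_m}\prod_l\operatorname{Cov}(X_{\alpha_l,i},X_{\alpha'_{\pi(l)},j})+O(\epsilon_i+\epsilon_j).$$
The same formula without error holds for $\mathbb EZ_RZ_{R'}$. By (8), we get $K_{ij}=N_{ij}+O(\epsilon_i+\epsilon_j)$ with $N$ negligible.

Next, $f_{R,i}$ has rank one across a nontrivial split of its legs. So (6) implies
$$\Big|\sum_ju_j\operatorname{Cov}(X_{R,i},X_{R',j})\Big|\le C\|u\|_\infty.$$
The rows of $K$ thus have bounded $\ell^1$ norm, and by symmetry so do its columns. Consequently
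$$|K|^2\le\sum_{i,j}|K_{ij}|\big(|N_{ij}|+C\epsilon_i+C\epsilon_j\big)\le C\sum_i\big(\max_j|N_{ij}|+\epsilon_i\big)=o(n).$$
This proves (7).

**Step 3: Empirical laws.** Let $P$ be a monomial in atoms. Expand it at each neuron by (4), and use (8) to replace covariances by their limits. Up to an error whose expected squared norm is $o(n)$, the vector $P(X_\alpha)$ equals $\mathbb EP(Z_\alpha)\mathbf 1$ plus a fixed linear combination of vectors $X_\sigma$.

Each $X_\sigma$ is centered, and by (5) its coordinate average has variance $O(1/n)$. So all empirical moments of the atoms converge in probability to those of the Gaussian family $(Z_\alpha)$. Gaussian laws are determined by their moments. Hence the empirical law of any finite family of polynomials in the atoms converges in Wasserstein-2 distance.

By Lemma A.3 and (8), the vector $X_R$ of a list is within $o(\sqrt n)$ in $L^2$ of the corresponding Wick polynomial in its atoms. The proposition follows. ∎

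The conclusion persists for random $W$, independent of $\xi$, that is tight and flat in probability. Indeed, for any $\delta>0$, a diagonal argument over words gives events of probability at least $1-\delta$ such that every sequence of matrices selected from them is bounded and flat. If the conclusion failed, one such sequence would contradict the proposition.

### B.3 From Polynomials to Programs

**Lemma B.3.** *Let the matrices have tight norms, and let each letter act boundedly on $L^2(\Omega)$. Suppose a vector space of test pairs $(X,Z)$, containing $(\mathbf 1,1)$ and the inputs, satisfies the following.*

*(i) The joint empirical law of finitely many $X$'s converges to the law of their $Z$'s, in Wasserstein-2 distance and in probability.*

*(ii) The $Z$'s are dense in $L^2(\Omega)$.*

*(iii) If $(X,Z)$ is a test pair, so is $(VX,VZ)$.*

*Then every regular program converges to the limit with $Z^{Vx}=VZ^x$. If the letters act only on $L^2_0(\Omega)$, and (iii) holds when $\mathbb EZ=0$, the same is true for regular centered programs.*

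*Proof.* Say that $x$ *realizes* $Z$ if, for every $\epsilon>0$, some test pair $(X,Z')$ satisfies
$$\|Z-Z'\|_2\le\epsilon,\qquad\limsup_n\mathbb P(|x-X|>\epsilon\sqrt n)\le\epsilon.$$
By the triangle inequality, (i) extends to realized variables. We show inductively that each $x$ realizes $Z^x$ and that each scalar converges.

Wasserstein-2 convergence implies convergence of the averages of any function with quadratic growth that is almost surely continuous at the limit. This remains true with convergent parameters, and so handles Moment.

For Nonlin, the same fact gives, for every test pair,
$$\tfrac1n|\phi(x;\theta)-X|^2\to\mathbb E(\phi(Z;\mathring\theta)-Z')^2.$$
By (ii), the right side can be made arbitrarily small.

For MatMul, use (iii), the bound $|Vx-VX|\le\|V\||x-X|$, and boundedness of $V$ in the limit. In the centered case, first subtract $\mathbb EZ'\cdot(\mathbf 1,1)$ from the test pair. Its coefficient is at most $\epsilon$ in absolute value. ∎

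**Proof of Theorem 7.1.** Take as test pairs the span of $(\mathbf 1,1)$ and all $(X_\sigma,Z_\sigma)$. Propositions B.1 and B.2 give (i). By induction on $t$ in Section 6.1, atoms span a dense subspace of $\mathcal G$ and remainders span a dense subspace of $\mathcal R$. This gives (ii). Property (iii) follows from
$$V\,a(W)X_R=\tau(Va)X_R+X_{(Va-\tau(Va),\,R)}$$
and the identical relation among the limit variables. Lemma B.3 proves the centered case.

For a program run with signs, consider the vectors $x'$ of Section 6.3. Negating all inputs of that program negates $s$ but fixes $SWS$ and the original inputs. It therefore negates each $x'$, so the coordinate average of $x'$ has a symmetric law. Inductively this average converges to the constant $\mathbb EZ^{x'}$, which must be zero. The centered case now applies. ∎

**Capped singular values.** Let $\hat W$ be obtained by capping singular values at $L'>L$. For even $p$ and any $m$, the mean $p$th power of the singular values of $W_l-\hat W_l$ has limit superior at most $L^p(L/L')^{2m}$. So it tends to zero. By Hölder's inequality, $w(W)-w(\hat W)$ is null in probability. Thus $\hat W$ is bounded and flat in probability, and the rest of the proof applies to it.

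## C Proofs of the Criteria and of NTK Convergence

**Proof of Theorem 7.2.** Linear programs on $\xi$ are centered, so each of conditions 1 and 2 implies 3. For condition 2, we use that $S\xi$ is again standard Gaussian. The quadratic form in 3 is a Gaussian polynomial of bounded degree, so its mean converges too. This gives 4.

Assume 4. Free variables satisfy $\tau_c(w(W)w(\tilde W)^\top)=\tau_c(w)^2$. By (3), any finite set of copies has spectrum $\tau_c$, which is bounded with $L=2$. Dense matrices have the same spectrum. Theorem 7.1 gives 1 and 2. ∎

**Proof of Theorem 7.3.** For words $u,v$ without transposes, Box 1 gives $\mathbb EZ^{u\xi}Z^{v\xi}=\tau(u^\top v)$. Rule (1) gives $\mathbb 1\{u=v\}$. So the Linear Check is necessary, with or without signs.

Conversely, assume the Linear Check. Negating the odd inputs extends, through the recursion of Section 6.1, to an orthogonal involution of $\mathcal G$. The induced involution of $L^2(\Omega)$ commutes with the letters and with the application of functions, and preserves expectations. So each $Z^x$ has the parity of $x$, and odd scalars have limit zero. Split $\mathcal R=\mathcal R^{\rm e}\oplus\mathcal R^{\rm o}$ by parity.

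Let $\mathcal K_+$ be the closed span of the nonempty words without transposes, and $\mathcal K_-$ that of their transposes. Both lie in $\mathcal K_0$. By the Linear Check, the $W_l$ map $\mathbb R1\oplus\mathcal K_+$ isometrically into $\mathcal K_+$, with mutually orthogonal ranges. Since $\tau(uv^\top)=\tau(v^\top u)$, the $W_l^\top$ do the same for $\mathcal K_-$.

We claim that every MatMul output lies in the Gaussian space
$$\mathcal G'=(\mathcal K_+\otimes\mathcal R^{\rm e})\oplus(\mathcal K_-\otimes\mathcal R^{\rm o}).$$
Inductively, $Z^x$ is a function of finitely many elements of $\mathbb R^d\oplus\mathcal G'$. Its first chaos lies in their span, and its higher chaoses lie in $\mathcal R$. If it is centered and even, it therefore belongs to $(\mathbb R1\oplus\mathcal K_+)\otimes\mathcal R^{\rm e}$. If it is odd, it belongs to $(\mathbb R1\oplus\mathcal K_-)\otimes\mathcal R^{\rm o}$. Applying the permitted letter proves the claim.

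The isometries, together with the orthogonality of even and odd variables, give the covariances (1). Independence from the inputs holds because $\mathcal G'\perp\mathbb R^d$.

With signs, the program of vectors $x'$ is BP-like when $\xi^0$ is declared even. Multiplying all its other Gaussians by the independent sign $\mathrm{sign}(Z^{\xi^0})$ preserves their joint law. Also $\mathbb EZ^xZ^y=\mathbb EZ^{x'}Z^{y'}$. So (1) holds for the original program. ∎

**Proof of Corollary 7.4.** Tangent vectors are odd in $(g',\xi')$, so their limiting means vanish by the symmetry argument of B.3. Theorem 7.1 thus applies to the tangent program, and
$$\tfrac1n\dot x^\top\dot{\bar x}\to c:=\mathbb EZ^{\dot x}Z^{\dot{\bar x}}.$$

Let $J,\bar J$ be the Jacobians of $x,\bar x$ in $(g,\xi)$. Conditionally on the network, $\frac1n\dot x^\top\dot{\bar x}$ is a quadratic polynomial in $(g',\xi')$. By Section A.1, its conditional mean $\mathrm{tr}_nJ\bar J^\top$ tends to $c$, and its conditional variance tends to zero, both in probability.

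Taking $\bar x=x$ gives $|J^\top J|=o(n)$, and likewise for $\bar J$. Hence $|J\bar J^\top|^2\le|J^\top J|\,|\bar J^\top\bar J|=o(n^2)$. Now
$$\Theta=\tfrac1nx^\top\bar x+\tfrac1nv^\top J\bar J^\top v,$$
and Chebyshev's inequality in $v$ gives the stated limit.

If the layers are linear in $g$, each $\dot W_l$ is another independent copy of the layer, exactly as for dense matrices. Theorem 7.2 then identifies the two limits. ∎

## D Proofs for Tying Patterns

We view a nonzero entry $(i,j)$ as an arrow $i\to j$ carrying its label. A label and either endpoint determine the arrow.

### D.1 The Semicircle Criterion and Groups

**Proof of Theorem 7.6(a).** Odd moments vanish. For a word of length $2m$, Wick's formula gives $\mathbb E\,\mathrm{tr}_n\,w=\sum_\pi t_n(w,\pi)$, summed over pairings of letters from the same copy. Here $t_n(w,\pi)$ is $(nD^m)^{-1}$ times the number of closed walks whose paired steps carry equal labels. It lies in $[0,1]$, and depends only on $\pi$ and the positions of the transposes.

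Call $(w,\pi)$ *trivial* if $\pi$ is noncrossing and matches each letter with its transpose. Deleting an adjacent matched pair divides the number of walks by $D$, so trivial terms equal $1$. Condition 4 therefore says that every nontrivial term tends to zero.

The moment $\mathbb E\,\mathrm{tr}_n(W+W^\top)^{2m}$ is the sum of the terms over all positions of transposes and all pairings. The trivial ones contribute $2^m$ times the $m$th Catalan number. All terms are nonnegative, so condition 4 is equivalent to convergence to the semicircle moments. Each moment is bounded in $n$, so this is equivalent to weak convergence. ∎

**Proof of Corollary 7.7.** Give each pair of $\pi$ an independent uniform element of $G$. Then $t_n(w,\pi)$ is the probability that the corresponding group word equals the identity.

For a nontrivial term, this is a nontrivial word in which each variable occurs twice. An automorphism of the free group takes it to a product of $\gamma\ge1$ commutators or of $\gamma\ge1$ squares, in distinct variables [16, §I.7]. By the classical formulas of Frobenius and Schur, the respective probabilities are
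$$\frac1n\sum_\rho d_\rho^{\,2-2\gamma}\qquad\text{and}\qquad\frac1n\sum_\rho\nu_\rho^\gamma\,d_\rho^{\,2-\gamma}.$$
The sums run over the $k(G)$ irreducible representations, with dimensions $d_\rho$ and indicators $\nu_\rho\in\{0,\pm1\}$.

Since $\sum_\rho d_\rho^2=n$, both probabilities are at most $\sqrt{k(G)/n}$. A single commutator gives exactly $k(G)/n$, the commuting probability. This proves the equivalence.

For tightness, $\|W\|$ is the largest norm of the blocks $n^{-1/2}\sum_ag_a\rho(a)$. By Schur orthogonality, each matrix coefficient of a block between unit vectors has variance $1/d_\rho$. A net argument shows that the block has norm above $t$ with probability at most $e^{-cd_\rho t^2}$, for $t\ge C$. For $m\ge5$, the group $S_m$ has at most $2^m$ irreducible representations, and all but two have dimension at least $m-1$. A union bound gives tightness, and $k(S_m)/m!\to0$. ∎

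### D.2 The Five Counts

**Proof of Theorem 7.6(b).** Let $\delta$ be the largest of the five numbers. Note that $\delta\ge1/D$, since $j=j'$ with probability $1/D$.

**Necessity.** The reciprocity equals $\frac1n\mathbb E\,\mathbf 1^\top W^2\mathbf 1$. The dense limit of this quadratic polynomial is zero, so its mean must tend to zero.

Next take $h=\tilde V\mathbf 1$ and $y=Vh$, with $V\in\{W_1,W_1^\top\}$ and $\tilde V\in\{W_2,W_2^\top\}$. The $h_j$ are standard Gaussians with correlations $\omega(j,j')=\#(\Lambda(j)\cap\Lambda(j'))/D$. Given $h$, the coordinate $y_i$ is Gaussian, and its variance is the average of $h_j^2$ over the $D$ neighbors of $i$. Hence
$$\frac1n\sum_i\mathbb Ey_i^4=3+6\,\mathbb E\,\omega(j,j')^2,$$
with $j,j'$ sampled as in Definition 7.5. The eighth moments of the $y_i$ are bounded, so convergence to the dense limit $\mathcal N(0,1)$ forces $\mathbb E\omega^2\to0$. The four choices of $(V,\tilde V)$ give the four overlaps.

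**Sufficiency for polynomial programs.** Assume $\delta\to0$, and consider programs with polynomial nonlinearities and no scalars. The coordinate average of any vector is a fixed linear combination of sums over trees. Their edges are arrows belonging to copies of $W$, and their vertices carry monomials in the inputs.

Wick's formula in $g$ pairs the edges. Give each pair a formal label. For a tree $T$ with $m$ formal labels, let $\mathrm{wt}(T)$ be $(nD^m)^{-1}$ times the number of maps of $T$ into the pattern that send equal formal labels to equal labels. Each map contributes a bounded moment of the inputs. We use three observations.

1. If $T'$ is a subtree of $T$, then $\mathrm{wt}(T)\le\mathrm{wt}(T')$. In extending a map, a new formal label offers $D$ choices and an old one at most one.
2. Two arrows with the same formal label and a common head, or a common tail, can be folded into one. This gives another tree with the same maps.
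3. If all formal labels are distinct, the weight is $1$, and all but an $O(1/D)$ fraction of the maps are injective.

Fold as far as possible. If no formal label is repeated, then by observation 3 the term converges to a product of Gaussian moments determined by the folded tree.

Otherwise, choose two arrows $e,e'$ with the same formal label at minimal distance. If they are adjacent, the head of one is the tail of the other, so the weight is at most the reciprocity.

If they are not adjacent, the path $b_1,\dots,b_k$ between them has distinct formal labels, by minimality. Restrict to the subtree $e,b_1,\dots,b_k,e'$. Let $p$ be the endpoint of $b_k$ away from $e'$, placed at a uniform neuron. Let $q_p(a)$ be the probability that a random step from $p$ along $b_k$ reaches a neuron where label $a$ is available for $e'$.

Walk from $p$ along $b_{k-1},\dots,b_1,e$. Given the earlier steps, the label $a$ of $e$ is uniform on a set of $D$ labels. The weight of the subtree is therefore
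$$\mathbb E\,q_p(a)\le\Big(\mathbb E_p\frac1D\sum_aq_p(a)^2\Big)^{1/2}\le\sqrt\delta,$$
because the expression in parentheses is one of the overlaps. So all expectations converge to limits that do not depend on the pattern.

For the variance, use two trees with independent roots. If a formal label occurs in both, restrict to its two arrows. The weight is then at most $\sum_an_a^2/(n^2D)$, where $n_a$ is the number of arrows labelled $a$. Since $\mathbb E_pq_p(a)=n_a/n$, Jensen's inequality bounds this by $\delta$. If no formal label is shared, the term factorizes, except for maps whose two images intersect. These have weight $O(1/n)$. Hence the variance tends to zero.

Dense matrices form a tying pattern with $\delta=1/n$. The limits just found are therefore the dense limits.

**Regular programs.** We use the Master Theorem of [22] for polynomial programs with dense matrices. It states that all empirical moments converge. It also states that each $Z^{Vx}$ is a member of a Gaussian family plus a fixed linear combination of earlier variables.

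Let $\Omega$ be generated by the inputs and by this Gaussian family, taken over the countably many monomial programs. Each of these Gaussians is the limit of a polynomial vector, and each limit variable is a polynomial in finitely many of them. So the moment convergence proved above gives condition (i) of Lemma B.3, with polynomial vectors and their dense limits as test pairs.

Polynomials in Gaussians are dense, which gives (ii), and (iii) is immediate. The map $Z^x\mapsto Z^{Vx}$ is bounded because dense matrices have norm tending to $2$. Lemma B.3 now assigns the same limit to the pattern and to dense matrices. ∎
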